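# From Social Equality to Equilibrium Selection: How Far Affirmative Action Can Lift a Society

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Mouzannar, Ohannessian and Srebro, affirmative action can move one group to the equilibrium of another, but it cannot lift groups that all start in the same poor equilibrium. This conclusion depends on the population being infinite. A finite population fluctuates and eventually forgets where it started. Does demographic parity then change where society ends up? If so, by how much at most?

We give sharp answers for any number of groups and equilibria. Let $u(1)>0>u(0)$ be the institution's utilities for qualified and unqualified individuals, and suppose that selecting qualified individuals encourages qualification. If $u(1)\le|u(0)|$, utility-maximizing parity never lifts any group above the unconstrained long-run outcome. Otherwise it can overcome a low-qualification trap up to $1+u(1)/|u(0)|$ times as deep as the good equilibrium, and no deeper. This ceiling holds for every division into groups and every response to over-acceptance. When over-acceptance is harmless and equalizing, we determine the selected equilibrium exactly and show that two groups attain the ceiling. Finally, equalizing over-acceptance never hurts with two groups, but with three groups an equalizing parity policy can drive society to its worst equilibrium.

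## 1 Introduction

A fairness constraint is often imposed in the hope that groups will become equally qualified. Equality can occur at a high or a low level, so it matters which level the constraint produces.

Mouzannar, Ohannessian and Srebro [MOS19] study this question when qualifications have several stable equilibria. Their institution meets demographic parity either by under-accepting the advantaged group ($\mathsf{AA}^-$) or by over-accepting the disadvantaged one ($\mathsf{AA}^+$). Their Theorem 4 compares these with the unconstrained policy ($\mathsf{UN}$). Under-acceptance takes both groups to the disadvantaged group's equilibrium. Over-acceptance, if it equalizes, takes both to the advantaged group's equilibrium. In their continuum population nothing more is possible, because one group always follows its unconstrained trajectory.

This paper keeps their institution and response functions, but lets the population consist of $N$ individuals. Society can now reach equilibria near which no group started, and parity can help or harm even groups that start equal. The reason is that the common selection rate is set by a coalition of groups. If that coalition drifts out of an equilibrium by chance, the constraint carries the others along. The lightest coalition that can raise the rate may weigh more or less than the lightest one that can lower it, and this asymmetry changes the long-run outcome.

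We prove three kinds of results:

- **A ceiling.** We bound the long-run qualification that parity can produce, whatever the response to over-acceptance (Theorem 1).
- **A matching result.** Under two further assumptions we find the selected equilibrium and the exponent of the time for which the continuum prediction lasts (Theorem 2). The ceiling is attained (Corollary 1).
- **The limits of the two-group theory.** The comparison in [MOS19] survives for two finite groups without any monotonicity (Theorem 3). With three groups, dropping either monotonicity assumption can reverse the outcome (Theorem 4).

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat monotone and arbitrary influence, respectively. Proofs are in Appendix A.

## 2 Related Work

Coate and Loury [CL93] showed that affirmative action can weaken the incentive to become qualified. Besides [MOS19], the long-term effects of fairness interventions have been studied with rational investment [L+20], hidden qualifications [Z+20] and disparity penalties [MG24]. These analyses evolve distributions deterministically, so they do not select among stable equilibria.

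Selection by rare fluctuations is known as stochastic stability [KMR93, FW98]. The one-population calculation in Proposition 3 is classical (see [San10]), and Blume [Blu06] brought this approach to statistical discrimination.

The closest precedent for our mechanism is in coordination games whose payoffs depend on an order statistic of the players' actions. There, the direction of selection depends on which side of the median the statistic lies [Cra95, Rob97]. The direction of our effect is the analogue of that observation. Here the players are whole populations of unequal sizes, with coupled and generally irreversible dynamics. To our knowledge, the ceiling, the selection formula and the three-group examples are new.

The proofs adapt standard large-deviation tools: change of measure [SW95], chains observed near equilibria [FW98] and mollified subsolutions [DW07]. The ingredient specific to parity is a subsolution given by a Choquet integral over coalitions (Lemma 2).

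## 3 Model

### 3.1 Society: groups, qualification profiles

There are $m$ groups with fixed rational masses $g_j>0$ summing to one. Group $j$ has $n_j=g_jN$ members, and $N\to\infty$ through values that make these integers. Its qualified fraction is $x_j$, written $\pi(1|j)$ in [MOS19]. A *coalition* $S$ is a set of groups, and its mass is $g(S)=\sum_{j\in S}g_j$.

### 3.2 Institution: parity rules, coalitions

The institution gains $u(1)>0$ for each qualified selection and $u(0)<0$ for each unqualified one. Under $\mathsf{UN}$ it selects exactly the qualified. Under demographic parity it selects the same fraction $p$ of every group, taking qualified members first.

**Definition 1 (Parity rule).** A parity rule is given by a family of *winning* coalitions that is closed under supersets, contains the full set and omits the empty set. It selects at the rate
$$p(x)=\max_{S\text{ winning}}\ \min_{j\in S}x_j .$$
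A coalition is *blocking* if its complement is not winning. Let $w_\uparrow$ and $w_\downarrow$ be the least masses of a winning and a blocking coalition. The *tilt* of the rule is $\rho=w_\uparrow/w_\downarrow$.

Thus $p(x)\ge z$ exactly when $\{j:x_j\ge z\}$ is winning, and $p(x)\le z$ exactly when $\{j:x_j\le z\}$ is blocking.

Put
$$\theta=\frac{|u(0)|}{u(1)+|u(0)|}.$$
To avoid ties, assume throughout that no coalition has mass exactly $\theta$.

**Proposition 1.** *The policy that maximizes current utility subject to parity is the rule in which $S$ wins when $g(S)>\theta$. Its tilt satisfies $\theta<\rho<1/(1-\theta)$. Moreover, $\rho\ge1$ if $\theta\ge\frac12$, and $\rho\le1$ if $\theta\le\frac12$.*

Call this rule $\mathsf{AA}$. For two groups with smaller mass $g$, $\mathsf{AA}^+$ is the rule $p=\max_jx_j$, with tilt $g$, and $\mathsf{AA}^-$ is the rule $p=\min_jx_j$, with tilt $1/g$. The only other two-group form of $\mathsf{AA}$ always follows the majority and has tilt $1$.

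### 3.3 Influence Dynamics

Let $\beta_0$ and $\beta_1$ be the fractions of a group that are selected while unqualified and selected while qualified. An unqualified member becomes qualified at rate $f_0(\beta_0,\beta_1)$. A qualified member becomes unqualified at rate $1-f_1(\beta_0,\beta_1)$. As in [MOS19], $f_0$ and $f_1$ are continuously differentiable and common to all groups. We take their values in $(0,1)$.

For a group at level $x$ selected at rate $p$, we have $(\beta_0,\beta_1)=((p-x)_+,\min(x,p))$. Define
$$b(x,p)=(1-x)f_0(\beta_0,\beta_1),\qquad d(x,p)=x\,(1-f_1(\beta_0,\beta_1)).$$
The state $X_t$ is a Markov chain in which $x_j$ rises by $1/n_j$ at rate $n_jb(x_j,p(x))$ and falls by $1/n_j$ at rate $n_jd(x_j,p(x))$. Under $\mathsf{UN}$, replace $p(x)$ by $x_j$. On bounded time intervals the chain converges to the flow
$$\dot x_j=b(x_j,p(x))-d(x_j,p(x)),\tag{1}$$
which is the continuous-time dynamics of [MOS19].

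Define the *odds of qualifying* $\omega=f_0/(1-f_1)$ and the *slope*
$$s(z)=\log\frac{d(z,z)}{b(z,z)}=\operatorname{logit}z-\log\omega(0,z).$$
The unconstrained flow moves down where $s>0$ and up where $s<0$.

**Assumption 1 ($k$ equilibria).** The slope has finitely many zeros $z_1<\dots<z_{2k-1}$ and changes sign at each.

This is the $k$-equilibrium setting of [MOS19], and it is assumed throughout. Odd indices give stable equilibria and even indices give unstable ones. Following [MOS19], a rule is *equalizing* if all gaps $x_j-x_l$ tend to zero along every solution of (1).

**Proposition 2.** *Along (1), the rate $p$ follows the unconstrained flow and converges to some $z_i$, and $\max_jx_j\to z_i$. Every parity rule is equalizing if*
$$b(x,z_i)>d(x,z_i)\quad\text{for all }i\text{ and all }x<z_i.\tag{2}$$
*For $\mathsf{AA}^+$, condition (2) is also necessary. The rule $\mathsf{AA}^-$ is always equalizing.*

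### 3.4 The Long Run

The chain is irreducible. Its stationary law $\mu_N$ gives the long-run fraction of time spent in each state, from any start.

**Definition 2 (Settling).** A policy *settles in* an interval $I$ if, for every $\varepsilon>0$, the $\mu_N$-probability that all groups lie within $\varepsilon$ of $I$ tends to one. If $I=\{e\}$, it *settles at* $e$.

A policy that settles at $e$ attains social equality, and its long-run utility tends to $u(1)e$.

With $s_\pm=\max(\pm s,0)$, define the *tilted potential*
$$V_\rho(z)=\int_0^z(\rho\,s_+-s_-),\qquad\rho>0 .$$
Its minimizers are stable equilibria. Let $\underline e(\rho)$ and $\overline e(\rho)$ be the smallest and largest of them, and write $e(\rho)$ when they coincide. For $\rho<\rho'$, the difference $V_{\rho'}-V_\rho$ strictly increases along the stable equilibria, so
$$\overline e(\rho')\le\underline e(\rho).\tag{3}$$
The minimizer is therefore unique for all but finitely many $\rho$. It is the best equilibrium for small $\rho$ and the worst for large $\rho$.

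**Proposition 3.** *$\mathsf{UN}$ settles in $[\underline e(1),\overline e(1)]$.*

When $k=2$, the *depths* of the trap $z_1$ and of the good equilibrium $z_3$ are
$$D_{\rm lo}=\int_{z_1}^{z_2}|s|,\qquad D_{\rm hi}=\int_{z_2}^{z_3}|s|.$$
Then $e(\rho)=z_3$ if $\rho D_{\rm lo}<D_{\rm hi}$, and $e(\rho)=z_1$ if $\rho D_{\rm lo}>D_{\rm hi}$. In particular, $\mathsf{UN}$ selects the deeper equilibrium.

## 4 Affirmative Action under Monotone Influence

### 4.1 A Ceiling

The ceiling requires only that selecting more qualified members does not discourage a group.

**Assumption 2 (Encouragement).** $\omega(0,\cdot)$ is nondecreasing.

**Theorem 1.** *Under Assumption 2, a parity rule with tilt $\rho$ settles in $[0,\overline e(\rho)]$. In particular, for every number of groups and all masses:*

- *$\mathsf{AA}$ settles in $[0,\underline e(\theta)]$;*
- *if $u(1)\le|u(0)|$, then $\mathsf{AA}$ settles in $[0,\overline e(1)]$.*

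The theorem places no restriction on the response when $\beta_0>0$. Over-acceptance may train people arbitrarily well, and the rule need not equalize. For $k=2$, the theorem says that $\mathsf{AA}$ leaves every group at or below the trap whenever
$$D_{\rm lo}\ge\Big(1+\frac{u(1)}{|u(0)|}\Big)D_{\rm hi}.$$

The intuition is that the selection rate cannot pass a level until a winning coalition has passed it. The members of that coalition are not being over-accepted when they first cross. The proof must also allow the coalition to change from one level to the next.

### 4.2 Attaining the Ceiling

**Assumption 3 (No mismatch).** $\omega(\beta_0,\beta_1)\ge\omega(0,\beta_1)$.

**Assumption 4 (Catching up).** Condition (2) holds.

Assumption 3 says that accepting unqualified members does not lower a group's odds of qualifying. By Proposition 2, Assumption 4 says that $\mathsf{AA}^+$ is equalizing, which is the hypothesis on over-acceptance in Theorem 4 of [MOS19].

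**Theorem 2.** *Under Assumptions 2–4, every parity rule satisfies the following.*

*(a) It settles in $[\underline e(\rho),\overline e(\rho)]$, and hence at $e(\rho)$ when the minimizer is unique.*

*(b) Let $k\ge2$, and let the starting states converge to a point $x$ with $p(x)$ in the basin of a stable equilibrium $z_i$. If $\tau$ is the first time that $p(X_t)$ leaves this basin, then in probability*
$$\frac{\log\tau}{N}\to\min\Big\{w_\uparrow\int_{z_i}^{z_{i+1}}|s|,\ \ w_\downarrow\int_{z_{i-1}}^{z_i}|s|\Big\}.$$
*A term is omitted if the corresponding neighbor does not exist.*

Part (b) gives the lifetime of the continuum prediction. For instance, under $\mathsf{AA}^-$ with $k=2$, the good equilibrium is lost after time $\exp(nD_{\rm hi}+o(N))$, where $n$ is the size of the minority alone.

**Corollary 1.** *Suppose Assumptions 2–4 hold and $V_1$ has a unique minimizer. For every division into groups, $\mathsf{AA}$ settles*

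- *in $[e(1),\underline e(\theta)]$ if $u(1)>|u(0)|$;*
- *at $e(1)$ if $u(1)=|u(0)|$;*
- *in $[\overline e(\frac1{1-\theta}),e(1)]$ if $u(1)<|u(0)|$.*

*Each endpoint is attained by some division into two groups.*

The ceiling is thus exact for every dynamics in this class. With many small groups, $w_\uparrow$ approaches $\theta$ and $w_\downarrow$ approaches $1-\theta$. For $k=2$, the outcome is then decided by comparing $u(1)D_{\rm hi}$ with $|u(0)|D_{\rm lo}$.

**Example.** Let $\sigma$ be the logistic function and take $f_0=f_1=\sigma(\lambda(\beta_0+\beta_1-\zeta))$, with $0<\zeta<1$. Then $s(z)=\operatorname{logit}z-\lambda(z-\zeta)$. As $\lambda\to\infty$ there are three zeros, tending to $0$, $\zeta$ and $1$, and $D_{\rm lo}/D_{\rm hi}\to\zeta^2/(1-\zeta)^2$. Assumptions 2 and 3 are immediate, and Assumption 4 holds because $b(x,z_i)-d(x,z_i)=z_i-x$. For large $\lambda$, the long-run qualified fractions are as follows.

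| $\zeta$ | $\theta$ | Group masses | $\mathsf{UN}$ | $\mathsf{AA}$ |
|---|---|---|---|---|
| $0.4$ | $4/5$ | $(3/4,1/4)$ | near $1$ | near $0$ |
| $0.6$ | $1/5$ | $(3/4,1/4)$ | near $0$ | near $1$ |
| $0.7$ | $1/5$ | any | near $0$ | near $0$ |

These outcomes hold even when the groups start equal, in which case $\mathsf{UN}$ and $\mathsf{AA}$ have identical continuum trajectories.

## 5 Affirmative Action under Arbitrary Influence

With two groups, the direction of the effect requires no monotonicity.

**Theorem 3.** *Consider two groups, the smaller of mass $g$. Then $\mathsf{AA}^-$ settles in $[\underline e(1/g),\overline e(1)]$. If $\mathsf{AA}^+$ is equalizing, it settles in $[\underline e(1),\overline e(g)]$.*

So under-acceptance never helps and equalizing over-acceptance never hurts, as in [MOS19]. By Theorem 2, the extremes $e(1/g)$ and $e(g)$ are attained. With a third group, both monotonicity assumptions become indispensable.

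**Theorem 4.** *Fix any utilities $u(0)<0<u(1)$.*

*(a) Take any dynamics with $k\ge2$ that satisfies Assumption 2. One can change it only where $\beta_0>0$, and choose three groups, so that every parity rule is equalizing and $\mathsf{AA}$ settles at the worst equilibrium $z_1$.*

*(b) For every $R>0$ there are three groups and a dynamics satisfying Assumptions 3 and 4, with $k=2$ and $D_{\rm lo}>RD_{\rm hi}$, for which $\mathsf{AA}$ settles at the good equilibrium $z_3$.*

The change in (a) does not affect $\mathsf{UN}$, which may favor the best equilibrium by any margin. The construction makes over-accepted groups catch up slowly, so that a large group can fall behind through an inexpensive fluctuation. A small swing group then falls and takes the selection rate with it.

## 6 Conclusions

In a finite population, parity influences which equilibrium society selects. Under monotone influence, its reach is determined by the institution's utility ratio. With three groups, knowing that over-acceptance equalizes is no longer enough to know that it is safe.

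These results concern continuous time and a fixed number of groups. The transitions take time exponential in the size of the relevant coalition, so they matter most for small communities and shallow equilibria. When Assumption 4 fails the ceiling still holds, but we have not determined the exact outcome.

## Appendix A: Deferred Proofs

### A.1 Section 3

**Proof of Proposition 1.** At a common rate $r$, the best achievable utility is
$$\sum_jg_j\big[u(1)\min(r,x_j)-|u(0)|(r-x_j)_+\big].$$
Its right derivative is $(u(1)+|u(0)|)\,(g(\{j:x_j>r\})-\theta)$. This is positive for $r<p(x)$ and negative for $r\ge p(x)$, so $p(x)$ is the unique maximizer.

A coalition is blocking exactly when its mass exceeds $1-\theta$. Hence $\theta<w_\uparrow\le1$ and $1-\theta<w_\downarrow\le1$. If $\theta\ge\frac12$, every winning coalition is blocking. If $\theta\le\frac12$, every blocking coalition is winning. The bounds on $\rho$ follow. ∎

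**Proof of Proposition 2.** All groups face the same $p$, so $|\dot x_j-\dot x_l|\le C|x_j-x_l|$ and their order is preserved. Hence $p$ is the level of one fixed group. It solves $\dot p=b(p,p)-d(p,p)$ and converges to some $z_i$. A group with $x_j\ge p$ satisfies
$$\tfrac{d}{dt}(x_j-p)=-\big(f_0(0,p)+1-f_1(0,p)\big)(x_j-p),$$
so it also converges to $z_i$. This proves the first claim and the claim about $\mathsf{AA}^-$.

Under (2), once $p$ is close enough to $z_i$, the drift is bounded below by a positive constant on $[0,z_i-\varepsilon]$. Thus $\liminf x_j\ge z_i-\varepsilon$ for every $j$ and every $\varepsilon>0$.

If (2) fails, then since $b(0,z_i)>0=d(0,z_i)$, the drift vanishes at some $x<z_i$. The state $(z_i,x)$ is then an unequal rest point of $\mathsf{AA}^+$. ∎

**Proof of Proposition 3.** Under $\mathsf{UN}$, a group of size $n$ is a birth–death chain. By detailed balance, the stationary weight of $l/n$ is proportional to
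$$\binom nl\prod_{r=1}^{l}\frac{f_0(0,(r-1)/n)}{1-f_1(0,r/n)}=\exp\big(-nV_1(l/n)+o(n)\big),$$
uniformly in $l$. The law therefore concentrates on the minimizers of $V_1$. ∎

### A.2 Preliminary analysis of fluctuations

Distances are in the sup norm, and $C$ denotes constants independent of $N$ and $\varepsilon$. Write $b_j=b(x_j,p(x))$ and $d_j=d(x_j,p(x))$. These are Lipschitz in $x$, at most $1$, and positive when $0<x_j<1$. Assumptions 2 and 3 give, respectively,
$$\log\frac{d_j}{b_j}\ge s(x_j)\ \text{ if }x_j\ge p(x),\qquad\quad\log\frac{d_j}{b_j}\le s(x_j)\ \text{ if }x_j\le p(x).\tag{4}$$

**Controls.** A *control* is a bounded, piecewise continuous function $\xi:[0,T]\to\mathbb R^m$. It multiplies the upward rate of group $j$ by $e^{\xi_j(t)}$ and its downward rate by $e^{-\xi_j(t)}$. Put
$$H_j(x,q)=b_j(e^q-1)+d_j(e^{-q}-1).$$
The *path* of the control solves $\dot x_j=b_je^{\xi_j}-d_je^{-\xi_j}$, and its *cost* is
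$$\int_0^T\sum_jg_j\big(\xi_j\dot x_j-H_j(x,\xi_j)\big)\,dt .$$
A coordinate with $\xi_j=0$ is called *free* and costs nothing. An interior coordinate can be given any velocity $v$. Its cost per unit time is then $g_j$ times the Legendre transform of $H_j$ at $v$. Since $\partial_q^2H_j\ge2\sqrt{b_jd_j}$, this cost is at most
$$g_j\,\frac{(v-b_j+d_j)^2}{4\sqrt{b_jd_j}}.\tag{5}$$

We use the standard fluid approximation (see [DN08]).

**(F)** *Fix a control on $[0,T]$ and $\varepsilon>0$. There is $c>0$ such that, for large $N$ and every starting state, the controlled chain stays within $\varepsilon$ of the path from that state with probability at least $1-e^{-cN}$.*

Indeed, the chain minus its integrated drift is a martingale with jumps of size $O(1/N)$ at total rate $O(N)$. The exponential martingale inequality and Gronwall's lemma give (F).

**Lemma 1.** *Let $A$ be compact and $U$ open in $[0,1]^m$. Suppose that from every point of $A$, some control of cost at most $\Gamma$ reaches $U$ at an integer time. Then for each $\eta>0$ there is an integer $T$ such that, for large $N$ and all states $x\in A$,*
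$$\mathbb P_x(X_t\in U\text{ for some integer }t\le T)\ge e^{-N(\Gamma+\eta)}.$$

*Proof.* Otherwise, for each integer $n$, the bound with $T=n$ fails at some $N_n\ge n$ and some $x^n\in A$. Pass to a subsequence with $x^n\to x$, and take the control for $x$, which ends at some time $t$.

Let $\mathbb Q$ be the law of the controlled chain started at $x^n$, and let $E=\{X_t\in U\}$. By (F) and continuous dependence on the starting point, $\mathbb Q(E)\to1$. The relative entropy of $\mathbb Q$ with respect to the original law is
$$\mathbb E_{\mathbb Q}\int_0^t\sum_jn_j\big(\xi_j\,\partial_qH_j-H_j\big)(X_{t'},\xi_j)\,dt'\le N_n(\Gamma+o(1)),$$
again by (F). By data processing, it is at least $\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. Hence $\mathbb P(E)\ge e^{-N_n(\Gamma+o(1))}$, a contradiction. ∎

**The cost of rising.** Say that a rule has property $(B_\kappa)$ if, for all $0<y_0<y_1<1$ and all $T$,
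$$\limsup_N\frac1N\log\max_{x:\,\max_jx_j\le y_0}\mathbb P_x\big(p(X_t)\ge y_1\text{ for some }t\le T\big)\le-\kappa\int_{y_0}^{y_1}s_+ .$$

**Lemma 2.** *Every parity rule has $(B_\kappa)$ with $\kappa=\min_jg_j$. Under Assumption 2, it has $(B_\kappa)$ with $\kappa=w_\uparrow$.*

*Proof.* In the two cases, respectively, define
$$\nu(S)=\kappa\,\mathbf 1\{S\text{ winning}\},\qquad\nu(S)=w_\uparrow-\min\{g(S'):S\cup S'\text{ winning}\}.$$
In both cases $\nu(\emptyset)=0$, $\nu=\kappa$ on winning coalitions, and $0\le\nu(S\cup\{j\})-\nu(S)\le g_j$. Let $h=s_+\mathbf 1_{[y_0,y_1]}$ and
$$\Phi(x)=\int\nu(\{j:x_j>z\})\,h(z)\,dz .$$
This function is Lipschitz. It vanishes when $\max_jx_j\le y_0$ and equals $\kappa\int h$ when $p(x)\ge y_1$.

At almost every $x$ the coordinates are distinct, and with $S=\{l:x_l>x_j\}$,
$$q_j(x):=\frac{\partial_j\Phi(x)}{g_j}=\frac{\nu(S\cup\{j\})-\nu(S)}{g_j}\,h(x_j)\in[0,h(x_j)].$$
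Suppose $q_j>0$. Then $S$ is not winning, so $x_j\ge p(x)$. In the first case $S\cup\{j\}$ must be winning, so $x_j=p(x)$. In the second case the first inequality of (4) applies. Either way, $q_j\le s(x_j)\le\log(d_j/b_j)$. Consequently, for all $j$ and almost every $x$,
$$H_j(x,q_j)=(e^{q_j}-1)(b_j-d_je^{-q_j})\le0.\tag{6}$$

To handle ties between groups, we smooth $\Phi$. Let $Y$ have a smooth density supported in the cube. Put $x'=(1-\delta)x+\delta Y$ and $\Phi_\delta(x)=\mathbb E\,\Phi(x')$. Then $\Phi_\delta$ is smooth and $|\Phi_\delta-\Phi|\le C\delta$ on the cube. The function $H_j$ is convex in $q$, vanishes at $q=0$, and is Lipschitz in $x$ for bounded $q$. So (6) gives
$$H_j\big(x,\partial_j\Phi_\delta(x)/g_j\big)\le(1-\delta)\,\mathbb E\,H_j(x,q_j(x'))\le C\delta,$$
with $C$ independent of $\delta$.

Applying the generator $\mathcal L$ to $\Psi=e^{N\Phi_\delta}$ yields, uniformly in $x$ and for large $N$,
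$$\frac{\mathcal L\Psi}{\Psi}=\sum_jn_j\big[H_j(x,\partial_j\Phi_\delta/g_j)+o(1)\big]\le2C\delta N .$$
Thus $e^{-2C\delta Nt}\Psi(X_t)$ is a supermartingale. By the maximal inequality, the probability in $(B_\kappa)$ is at most $\exp(-N[\kappa\int h-2C\delta(1+T)])$. Let $N\to\infty$ and then $\delta\to0$. ∎

**The cost of falling.** If the rule is equalizing, let $Z_i=\{(z_i,\dots,z_i)\}$. Otherwise let $Z_i=\{x:p(x)=\max_jx_j=z_i\}$. By Proposition 2, every solution of (1) approaches some $Z_i$.

Let $K_i$ be the open $\varepsilon$-neighborhood of $Z_i$ in the cube, and let $K=\bigcup_iK_i$. For small $\varepsilon$ the $K_i$ are disjoint. Say that a rule has property $(D_\gamma)$ if, for all small $\varepsilon$ and all $i$, every point of $\overline{K}_{i+1}$ can be steered into $K_i$ at an integer time, at cost at most
$$\gamma\int_{z_i}^{z_{i+1}}s_-+C\varepsilon .$$

**Lemma 3.** *Every parity rule has $(D_\gamma)$ with $\gamma=w_\downarrow$.*

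*Proof.* Fix $r_0>0$ with $2r_0<\min(z_1,1-z_{2k-1})$. By (5), in time $\varepsilon$ and at cost $C\varepsilon$, we can move each coordinate within $r_0$ of a given zero by any amount up to $2\varepsilon$. The other coordinates are left free and move by at most $\varepsilon$. Call this a *nudge*.

Start in $\overline K_{i+1}$. Nudge each coordinate near $z_{i+1}$ to $\min(x_j,z_{i+1}-\varepsilon)$. Then $p=\max_jx_j=z_{i+1}-\varepsilon$. If $s>0$ on $(z_i,z_{i+1})$, the free flow now approaches $Z_i$, and we are done.

Otherwise $s<0$ on this interval. Let $y(t)$ solve the reversed flow $\dot y=d(y,y)-b(y,y)$ from $z_{i+1}-\varepsilon$ down to $z_i+\varepsilon$. Choose a blocking coalition $S$ of mass $w_\downarrow$. Let every coordinate follow $\dot x_j=b(x_j,y)-d(x_j,y)$, except that each member of $S$ follows $y$ from the first time it meets $y$.

We check that $p(x(t))=y(t)$. At a meeting, a coordinate outside $S$ has positive velocity while $\dot y<0$. So once it is at or above $y$, it stays there. Hence $\{j:x_j\ge y\}$ always contains the initial winning coalition, while $\{j:x_j\le y\}$ always contains $S$. This gives $p=y$.

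The path is therefore generated by the control $\xi_j=s(y)$ for members of $S$ that have met $y$, and $\xi_j=0$ otherwise. For these members $H_j(x,\xi_j)=0$, so the cost is at most
$$w_\downarrow\int s(y)\,\dot y\,dt\le w_\downarrow\int_{z_i}^{z_{i+1}}s_- .$$
Finally, nudge the coordinates near $z_i$ down by $\varepsilon$. Then $p=z_i$, and the free flow approaches $Z_i$. ∎

**Lemma 4.** *For every parity rule, $\mu_N(K)\to1$. If the rule has $(B_\kappa)$ and $(D_\gamma)$ with $\kappa,\gamma>0$, it settles in $[0,\overline e(\kappa/\gamma)]$.*

*Proof.* By (F), every weak limit of $\mu_N$ is invariant under the flow (1). The distance to $\bigcup_iZ_i$ tends to zero along each trajectory, so by dominated convergence its integral under such a limit is zero. Hence $\mu_N(K)\to1$.

Let $\tau_K$ be the first integer time $t\ge1$ with $X_t\in K$. Every trajectory of (1) is in the open set $K$ at some positive integer time. Compactness and (F) give an integer $T_0$ and $c>0$ such that $\mathbb P_x(\tau_K>T_0)\le e^{-cN}$ for all $x$ and large $N$. By the Markov property,
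$$\mathbb P_x(\tau_K>nT_0)\le e^{-ncN}.\tag{7}$$

The chain observed at its successive integer-time visits to $K$ has stationary law $\mu_N(\cdot\mid K)$. Its flows across a cut in the two directions are therefore equal. Writing $K_{\le i}$ and $K_{>i}$ for the corresponding unions,
$$F_i:=\mathbb P_{\mu_N}(X_0\in K_{\le i},\,X_{\tau_K}\in K_{>i})=\mathbb P_{\mu_N}(X_0\in K_{>i},\,X_{\tau_K}\in K_{\le i}).$$
Apply (7) with a large fixed $n$, and $(B_\kappa)$ on $[0,nT_0]$. For large $N$,
$$F_i\le\sum_{l\le i}\mu_N(K_l)\exp\Big(-N\Big[\kappa\int_{z_l}^{z_{i+1}}s_+-C\varepsilon\Big]\Big).$$
Conversely, a passage from $K_{i+1}$ to $K_i$ within $T$ steps contains a downward crossing of the cut, starting at one of $T$ integer times. By $(D_\gamma)$, Lemma 1 and stationarity, for some fixed $T$,
$$T\,F_i\ge\mu_N(K_{i+1})\exp\Big(-N\Big[\gamma\int_{z_i}^{z_{i+1}}s_-+C\varepsilon\Big]\Big).$$
Put $\psi_i=-\frac1N\log\mu_N(K_i)\ge0$. The two bounds give, for large $N$,
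$$\psi_{i+1}\ge\min_{l\le i}\Big\{\psi_l+\kappa\int_{z_l}^{z_{i+1}}s_+\Big\}-\gamma\int_{z_i}^{z_{i+1}}s_--C\varepsilon.\tag{8}$$

Let $W=\gamma V_{\kappa/\gamma}$, and let $z_{i^*}$ be its largest minimizer. We show by induction that
$$\psi_i\ge W(z_i)-W(z_{i^*})-C\varepsilon(i-i^*)\qquad\text{for }i\ge i^*.$$
The case $i=i^*$ is trivial. If the minimum in (8) is attained at $l\ge i^*$, the right side of (8) is at least $\psi_l+W(z_{i+1})-W(z_l)-C\varepsilon$, and the induction hypothesis applies. If it is attained at $l<i^*$, drop $\psi_l$ and start the first integral at $z_{i^*}$. The right side is then at least $W(z_{i+1})-W(z_{i^*})-C\varepsilon$. This completes the induction.

For $i>i^*$ we have $W(z_i)>W(z_{i^*})$, so $\mu_N(K_i)\to0$ for every small $\varepsilon$. Hence $\mu_N(K_{\le i^*})\to1$. On this set all groups lie below $z_{i^*}+\varepsilon$. ∎

**Reflection.** Replace $x$ by $1-x$, exchange $b$ with $d$, and exchange winning with blocking. The rate becomes $1-p$, the slope becomes $-s(1-z)$, and the two inequalities in (4) are exchanged.

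Apart from (4), the proofs above use only the stated regularity and positivity of the rates, the sign pattern of $s$, and the convergence of the flow to the sets $Z_i$, with $p$ following the unconstrained flow. For an equalizing rule, reflection preserves all of these. We obtain the following for such rules.

- **Lemma 2′.** The bound $(B'_\kappa)$, with exponent $\kappa\int_{y_0}^{y_1}s_-$ for falling from $\min_jx_j\ge y_1$ to $p\le y_0$, holds with $\kappa=\min_jg_j$. Under Assumption 3 it holds with $\kappa=w_\downarrow$.
- **Lemma 3′.** The property $(D'_\gamma)$, that $\overline K_i$ can be steered into $K_{i+1}$ at cost at most $\gamma\int_{z_i}^{z_{i+1}}s_++C\varepsilon$, holds with $\gamma=w_\uparrow$.
- **Lemma 4′.** A rule with $(B'_\kappa)$ and $(D'_\gamma)$ settles in $[\underline e(\gamma/\kappa),1]$.

### A.3 Section 4

**Proof of Theorem 1.** By Lemmas 2 and 3, we may apply Lemma 4 with $\kappa=w_\uparrow$ and $\gamma=w_\downarrow$. The statements about $\mathsf{AA}$ follow from Proposition 1 and (3). ∎

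**Proof of Theorem 2.** (a) The rule is equalizing by Proposition 2. Lemma 4′, with $\kappa=w_\downarrow$ and $\gamma=w_\uparrow$, gives the lower endpoint. Theorem 1 gives the upper one.

(b) Let $\Gamma$ be the stated minimum. By (F), with probability tending to one the chain reaches $K_i$ at an integer time before $\tau$.

Consider an excursion from $K_i$ until the next integer time in $K$. Call it bad if, during it, $p\ge z_{i+1}-\varepsilon$ or $p\le z_{i-1}+\varepsilon$. By (7) and Lemmas 2 and 2′, an excursion is bad with probability at most $e^{-N(\Gamma-C\varepsilon)}$, uniformly in its starting state. An excursion that is not bad stays in the basin, ends in $K_i$, and lasts at least one unit of time. A union bound gives $\mathbb P(\tau\le e^{N(\Gamma-2C\varepsilon)})\to0$.

For the other direction, start at any point with $p$ in the closure of the basin. The free flow reaches $K_{i-1}$, $K_i$ or $K_{i+1}$. By Lemmas 3 and 3′, from $K_i$ one can reach $K_{i-1}\cup K_{i+1}$ at cost at most $\Gamma+C\varepsilon$. From $K_{i\pm1}$ one can reach $K_{i\pm2}$, where $p$ is outside the basin, at cost at most $C\varepsilon$.

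By Lemma 1, each time window of some fixed length therefore produces an exit with conditional probability at least $e^{-N(\Gamma+3C\varepsilon)}$. Hence $\mathbb P(\tau>e^{N(\Gamma+4C\varepsilon)})\to0$. Let $\varepsilon\to0$. ∎

**Proof of Corollary 1.** The intervals follow from Theorem 2(a), Proposition 1 and (3). Two groups whose larger mass exceeds $\max(\theta,1-\theta)$ give $\rho=1$, which attains $e(1)$.

If $\theta<\frac12$, take two groups with smaller mass $g$ slightly above $\theta$. Both singletons win, so $\rho=g$. There are finitely many equilibria, so for $g$ close enough to $\theta$ every minimizer of $V_g$ also minimizes $V_\theta$. By (3), it equals $\underline e(\theta)$.

If $\theta>\frac12$, take $g$ slightly above $1-\theta$. Neither singleton wins, so $\rho=1/g$. The same argument gives $\overline e(1/(1-\theta))$. ∎

### A.4 Section 5

**Proof of Theorem 3.** Both rules are equalizing under the hypotheses. Apply Lemmas 4 and 4′ with $\kappa=g$, taking $\gamma=w_\downarrow$ in the first and $\gamma=w_\uparrow$ in the second. The rule settles in $[\underline e(w_\uparrow/g),\overline e(g/w_\downarrow)]$. For $\mathsf{AA}^-$ we have $(w_\uparrow,w_\downarrow)=(1,g)$, and for $\mathsf{AA}^+$ we have $(w_\uparrow,w_\downarrow)=(g,1)$. ∎

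**Proof of Theorem 4.** Choose rational masses with $g_1<\theta<g_1+g_2$ and with no coalition of mass $\theta$. Here $g_2$ can be arbitrarily small. The coalition $\{1,2\}$ wins and $\{1\}$ does not, so
$$p(x)=x_2\quad\text{whenever }x_3\le x_2\le x_1 .$$
We use the following *swing*. Hold groups 1 and 3 at two consecutive zeros of $s$, with $x_3<x_1$. Move group 2 from one of these zeros to the other at constant speed, in time $\sqrt{g_2}$. By (5), the cost per unit time is bounded independently of the masses. A swing therefore costs $O(\sqrt{g_2})$.

(a) Let $M$ be the maximum of $\operatorname{logit}'$ on $[z_1,z_{2k-1}]$. Let $\ell\in C^1[0,1]$ have derivative $\min(\operatorname{logit}',M)$. For $\eta\in(0,1)$, define new dynamics on the feasible rates $\beta_0+\beta_1\le1$ by
$$\hat f_1(\beta_0,\beta_1)=f_1(0,\beta_0+\beta_1),\qquad\hat f_0(\beta_0,\beta_1)=f_0(0,\beta_0+\beta_1)\,e^{-(1-\eta)[\ell(\beta_0+\beta_1)-\ell(\beta_1)]}.$$
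These functions are $C^1$, take values in $(0,1)$, and agree with $f_1$ and $f_0$ when $\beta_0=0$. So $s$ is unchanged and Assumption 2 still holds.

For a zero $z$ of $s$ and $0<x<z$, the new rates satisfy
$$\log\frac{b(x,z)}{d(x,z)}=\operatorname{logit}z-\operatorname{logit}x-(1-\eta)[\ell(z)-\ell(x)]\ge\eta\,(\operatorname{logit}z-\operatorname{logit}x)>0 .$$
Thus (2) holds and every parity rule is equalizing. For $x\ge z_1$ the first inequality is an equality, so $b(x,z)-d(x,z)=O(\eta)$ there. Also, the rates are bounded below for $x\in[z_1,z_{2k-1}]$, uniformly in $\eta$ and $p$.

Let $z_{i+1}$ be stable. From $\overline K_{i+1}$, proceed as follows.

1. Nudge all three groups to $z_{i+1}$.
2. Move group 3 down to $z_i$ at speed $\eta$. Groups 1 and 2 rest at $z_{i+1}$ for free. By (5), this costs $O(\eta^2)$ per unit time, and $O(\eta)$ in total.
3. Swing group 2 down to $z_i$. Now $p=z_i$, and the free flow approaches $Z_i$.

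The total cost is $O(\eta+\sqrt{g_2})+C\varepsilon$, where the implied constant depends only on the original dynamics. Descents from unstable zeros cost $C\varepsilon$ by Lemma 3. Hence $(D_\gamma)$ holds with $\gamma=O(\eta+\sqrt{g_2})$.

By Lemma 2, $(B_\kappa)$ holds with $\kappa=w_\uparrow>\theta$. For small $\eta$ and $g_2$ we therefore have $\overline e(\kappa/\gamma)=z_1$. Since the sets $Z_i$ are diagonal points, Lemma 4 shows that $\mathsf{AA}$ settles at $z_1$.

(b) Choose a smooth slope $s$ that changes sign at $\frac14,\frac12,\frac34$, has no other zeros, and makes $\varphi=\operatorname{logit}-s$ constant near each end of $[0,1]$. Its two middle lobes can have any positive areas. Take $D_{\rm hi}=1/(1-\theta)$ and $D_{\rm lo}>RD_{\rm hi}$. With $\Lambda=\max|\varphi'|$, set
$$f_0=f_1=\sigma\big(\varphi(\beta_1)+\Lambda\beta_0\big).$$
Then $\log\omega=\varphi(\beta_1)+\Lambda\beta_0$, so the slope is $s$ and Assumption 3 holds. For a zero $z$ and $x<z$,
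$$\log\omega(z-x,x)\ge\varphi(z)=\operatorname{logit}z>\operatorname{logit}x,$$
which gives Assumption 4.

From $\overline K_1$, nudge all groups to $\frac14$. Move group 1 up to $\frac12$ at speed $\frac14$, while groups 2 and 3 rest. During this move $p=\frac14$, $b_1=(1-x_1)/4$ and $d_1=3x_1/4$. The numerator in (5) is at most $\frac14$ and the denominator is at least $\frac34$, so the move costs at most $\frac13$.

Now swing group 2 up to $\frac12$. For small $g_2$ this costs less than $\frac16$, and the free flow then approaches $Z_2$. The step from $\overline K_2$ to $K_3$ costs $C\varepsilon$ by Lemma 3′. Hence $(D'_\gamma)$ holds with $\gamma=1/(2D_{\rm lo})$.

By Lemma 2′, $(B'_\kappa)$ holds with $\kappa=w_\downarrow>1-\theta$. Since $\gamma D_{\rm lo}=\frac12<\kappa D_{\rm hi}$, we have $\underline e(\gamma/\kappa)=z_3$. Lemma 4′, together with $\mu_N(K)\to1$, shows that $\mathsf{AA}$ settles at $z_3$. ∎
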